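\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\df}{\mathrel{|\!\!\sim}}
\newcommand{\ndf}{\mathrel{|\!\!\not\sim}}
\def\K{\mathcal{K}}
\def\Sb{\mathcal{S}}
\def\F{\mathfrak{F}}
\def\U{\mathfrak{U}}

\title{Transitive reasoning with infinitely many premises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Gilio, Pfeifer, and Sanfilippo restored Transitivity in coherence-based
probability logic by the import assumption $p(A|A\vee B)>0$. We determine how
far such inference patterns reach when the knowledge base may be infinite. For
countable bases of categorical defaults, import assumptions, and their
negations, on logically independent terms, Weak Transitivity and six further
rules are refutation complete. For uncountable bases of the same sentences we
prove a lower bound in ZFC: if $\lambda$ is an infinite cardinal and there is no
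measurable cardinal $\leq\lambda$, then some p-entailment needs more than
$\lambda$ premises. The exact threshold is as follows: for regular uncountable
$\kappa$, fewer than $\kappa$ premises always suffice if and only if $\kappa$ is
$\omega_1$-strongly compact.
\end{abstract}

\section{Motivation and outline}
The defaults $B\df C$ and $A\df B$ do not p-entail $A\df C$. Gilio, Pfeifer, and
Sanfilippo showed that they do so together with the negated default
$A\vee B\ndf\neg A$, which serves as an existential import assumption
(\cite[Theorem~4]{gps15}; see also \cite{flm91,gps16}). Assumptions of this kind
validate the traditionally valid syllogisms of the first three figures
\cite{ps24}. Can such a list of patterns be completed, so that it accounts for
every p-entailment between these sentences? Closely related is the reduction of
p-entailment to a part of the knowledge base in \cite[Theorem~2]{gps15}: how
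small can this part be taken?

The knowledge bases of \cite{gps15} are finite, but coherence is defined for
arbitrary families of conditional events. For defaults alone, finitely many
premises always suffice. We show that, once import assumptions are admitted, the
existence of \emph{any} cardinal bound on the number of premises is equivalent
to a large cardinal axiom.

Completeness theorems for defaults and negated defaults in a finite propositional
language were given in \cite{bp98}. Our positive result covers countably many
terms, and its rules stay inside the syllogistic fragment. The closest earlier
lower bound that we know comes from measure theory. In the constructible universe
there is a Boolean algebra with no strictly positive finitely additive measure,
although all its subalgebras of size $\mathfrak c=2^{\aleph_0}$ have one
(\cite{mp18}, where the result is credited essentially to Farah and
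Veli\v{c}kovi\'c). In that universe, one thus obtains a p-inconsistent base whose
parts of size $\mathfrak c$ are p-consistent. Our lower bound needs no axiom
beyond ZFC, uses only sentences with two logically independent terms, and is
matched by an upper bound. The cardinals at which the two bounds meet were
introduced in \cite{bm14}; see \cite{usuba} for other characterizations.

After fixing the semantics (Sect.~\ref{SEC:KB}), we prove completeness for
countable syllogistic bases (Sect.~\ref{SEC:COUNT}). In Sect.~\ref{SEC:LOW} we
give the main construction (Theorem~\ref{THM:MAIN}) and apply it to Transitivity.
We then show that the resulting bound is exact (Theorem~\ref{THM:EQ}) and compare
the import assumption of \cite{gps15} with the unconditional assumption $p(A)>0$
(Sect.~\ref{SEC:SHARP}).

\section{Knowledge bases of arbitrary size and entailment}\label{SEC:KB}
Events belong to a Boolean algebra, and $EH$ stands for $E\wedge H$. An
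assessment $p$ on a family of conditional events is \emph{coherent} if, for all
$E_1|H_1,\ldots,E_n|H_n$ in the family and all real stakes $s_j$, the gain
$\sum_j s_jH_j(E_j-p(E_j|H_j))$ is neither always positive nor always negative on
$H_1\vee\cdots\vee H_n$. A \emph{full conditional probability} assigns to every
$H\neq\bot$ a finitely additive probability $p(\cdot|H)$ with $p(H|H)=1$, so that
\begin{equation}\label{EQ:PROD}
p(EH|H')=p(E|H)\,p(H|H')\qquad\text{whenever }\bot\neq H\subseteq H'.
\end{equation}
We use the classical extension theorem (see \cite{cs02}): an assessment on an
arbitrary family is coherent if and only if it extends to a full conditional
probability, on any algebra containing its events.

A \emph{sentence} is a default $H\df E$, meaning $p(E|H)=1$, or a negated default
$H\ndf E$, meaning $p(E|H)<1$, where $H\neq\bot$. Each is the negation of the
other; the negation of $s$ is written $\neg s$.

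\begin{definition}
A \emph{knowledge base} $\K$ is a set of sentences. A \emph{model} of $\K$ is a
full conditional probability satisfying all of them, and $\K$ is
\emph{p-consistent} if it has a model. A p-consistent $\K$ \emph{p-entails} $s$,
written $\K\models_p s$, if every model of $\K$ satisfies $s$. The \emph{set of
coherent extensions} to $E|H$ is
$\Sigma(\K;E|H)=\{p(E|H): p\text{ is a model of }\K\}$.
\end{definition}
By the extension theorem, for finite $\K$ these are the notions of \cite{gps15}.

\begin{remark}
The full conditional probabilities form a closed subset of a power of $[0,1]$,
and a default is a closed condition. By Tychonoff's theorem, a base of defaults
is p-consistent as soon as its finite parts are. This argument does not apply to
negated defaults.
\end{remark}

We abbreviate the \emph{import assumption} $A\vee B\ndf\neg A$, that is,
$p(A|A\vee B)>0$, by $A\succeq B$.

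\begin{definition}
Fix a family of logically independent events, called \emph{terms}. A
\emph{literal} is a term or a negated term. The \emph{syllogistic sentences} are
the categorical defaults $A\df L$, the import assumptions $A\succeq B$, and their
negations, where $A,B$ are terms and $L$ is a literal. A base of such sentences
is \emph{syllogistic}.
\end{definition}
A \emph{world} is a truth assignment to the terms; we identify it with its set of
true terms. By logical independence, the events generated by the terms can be
identified with sets of worlds. Any non-negative weights on worlds therefore
define a measure on these events, with values in $[0,\infty]$.

We need three standard facts, which we prove for convenience. The first two
express R\'enyi's correspondence between conditional probabilities and ordered
families of measures \cite{renyi56}. Unless stated otherwise, measures are only
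assumed to be finitely additive.

\begin{lemma}\label{LEM:RATIO}
Let $p$ be a full conditional probability and let $U\neq\bot$.

\noindent (a) The relation $\succeq$ determined by $p$ is transitive on the
events other than $\bot$.

\noindent (b) The events $E$ with $U\succeq E$ form an ideal $R$. There is a
measure $m:R\to[0,\infty[$ such that $m(E)>0$ iff $E\succeq U$, and
$m(EH)=p(E|H)\,m(H)$ for every event $E$ and every $H\in R\setminus\{\bot\}$.
\end{lemma}
\begin{proof}
For $H\supseteq A\vee B$ we have $p(A|H)=p(A|A\vee B)\,p(A\vee B|H)$. Hence
$p(A|H)>0$ implies $A\succeq B$, while $A\succeq B$ and $p(B|H)>0$ imply
$p(A|H)>0$.

Let $A\succeq B\succeq C$ and $H=A\vee B\vee C$. One of $A,B,C$ has positive
probability given $H$, so $A$ has, and $A\succeq C$. The same argument with
$H=U\vee E\vee F$ shows that, if $E,F\in R$, then every event contained in
$E\vee F$ is in $R$.

For $E\in R$ put $m(E)=p(E|H)/p(U|H)$, where $E\vee U\subseteq H\in R$. By
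(\ref{EQ:PROD}), the ratio does not change when $H$ is enlarged within $R$. So
$m$ is well defined and additive. The choice $H=E\vee U$ gives the criterion for
$m(E)>0$, and the last identity follows from (\ref{EQ:PROD}) with
$H'=H\vee U$.\qed
\end{proof}

\begin{lemma}\label{LEM:LAYER}
Let $(m_c)$ be measures with values in $[0,\infty]$, indexed by a linearly
ordered set. Say that $H$ has \emph{level} $c$ if $0<m_c(H)<\infty$ and
$m_d(H)=0$ for all $d>c$. There is a full conditional probability with
$p(E|H)=m_c(EH)/m_c(H)$ whenever $H$ has level $c$.
\end{lemma}
\begin{proof}
Take finitely many $E_j|H_j$ such that each $H_j$ has a level, and let $c$ be the
greatest of these levels. Then $0<m_c(\bigvee_jH_j)<\infty$, and every gain has
$m_c$-integral zero. Thus the assessment is coherent, and the extension theorem
applies.\qed
\end{proof}

All filters are proper. A filter is \emph{$\kappa$-complete} if it is closed
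under intersections of fewer than $\kappa$ sets, and \emph{countably complete} if
it is $\omega_1$-complete. ``Almost all'' means on a set in the filter.

\begin{lemma}\label{LEM:LIM}
Let $\U$ be a countably complete ultrafilter on $I$, and let $p_i$, $i\in I$, be
full conditional probabilities. Then $\lim_{\U}p_i$ is a full conditional
probability, and it satisfies every sentence that almost all $p_i$ satisfy.
\end{lemma}
\begin{proof}
The axioms and the equations $p(E|H)=1$ pass to the limit. If $p_i(E|H)<1$ for
almost all $i$, countable completeness gives an $n$ such that
$p_i(E|H)\leq 1-1/n$ for almost all $i$.\qed
\end{proof}

\section{Weak Transitivity: Completeness for countable bases}\label{SEC:COUNT}
In the following rules $A,B,C$ are terms, not necessarily distinct, $L$ is a
literal, and double negations are cancelled.
\[
\begin{array}{ll}
\text{(R1)}\quad & \vdash A\df A;\\
\text{(R2)} & A\df L\ \vdash\ A\ndf\neg L;\\
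\text{(R3)} & A\ndf\neg B\ \vdash\ B\succeq A;\\
\text{(R4)} & \neg(A\succeq B)\ \vdash\ B\succeq A;\\
\text{(R5)} & A\succeq B,\ B\succeq C\ \vdash\ A\succeq C;\\
\text{(R6)} & B\df L,\ A\df B,\ A\succeq B\ \vdash\ A\df L;\\
\text{(R7)} & B\df\neg L,\ A\df L,\ A\succeq B\ \vdash\ A\df\neg B.
\end{array}
\]
Rule (R6) is the Weak Transitivity of \cite[Theorem~4]{gps15}, and (R7) comprises
Cesare and Camestres as validated in \cite{ps24}. A base is \emph{refutable} if
the rules derive from it some sentence together with its negation. The proof
below adapts the usual witness construction for syllogistic logics (e.g.,
\cite{pm09}) to the presence of levels.

\begin{theorem}\label{THM:COUNT}
A finite or countable syllogistic base $\K$ is p-consistent if and only if it is
not refutable. Consequently, if $\K$ is p-consistent and $s$ is syllogistic, then
$\K\models_p s$ iff $\K\cup\{\neg s\}$ is refutable, and in this case a finite
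part of $\K$ p-entails $s$.
\end{theorem}
\begin{proof}
($\Rightarrow$) We check that the rules preserve truth. This is clear for (R1),
(R2), and (R4), while (R5) is Lemma~\ref{LEM:RATIO}(a). Put $H=A\vee B$. If
$p(B|H)=0$, then $p(A|H)=1$ and so $p(B|A)=0$; this proves (R3). If $A\succeq B$
and $p(E|B)=0$, then $p(EB|H)=0$ and so $p(EB|A)=0$. Taking $E=\neg L$ gives (R6),
and taking $E=L$ gives (R7).

($\Leftarrow$) Let $\K$ be non-refutable, and let $\K^*$ be its closure under the
rules, over the terms occurring in $\K$. By (R1)--(R3) and (R5), the import
assumptions in $\K^*$ define a preorder on these terms. Let $[A]$ be the
equivalence class of $A$. Extend the induced order on classes to a linear order,
so that $[A]\geq[B]$ whenever $A\succeq B$ is in $\K^*$.

Consider a sentence $t=(A\ndf\neg L)$ in $\K^*$. Its \emph{seeds} are $A$ and, if
$L$ is a term with $[L]=[A]$, also $L$. Let the world $w_t$ consist of the terms
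$B$ such that $S\df B$ is in $\K^*$ for some seed $S$, together with $L$ if $L$
is a term. It contains the seeds by (R1). By (R2) and (R3), all its members have
class at least $[A]$. We establish four properties.

(i) \emph{For seeds $S,S'$, the default $S\df\neg S'$ is not in $\K^*$.} If
$S=S'$, its negation follows from (R1) and (R2). The default $A\df\neg L$ is
$\neg t$. Finally, if $L$ is a seed, then $L\df\neg A$, $A\df A$, and
$A\succeq L$ yield $\neg t$ by (R7).

(ii) \emph{If $S$ is a seed and $S\df L'$ is in $\K^*$, then $L'$ is true in
$w_t$.} Only the case $L'=\neg B$ needs proof. Suppose $B\in w_t$. If $S'\df B$
is in $\K^*$ for a seed $S'$, then (R7) gives $S'\df\neg S$, against (i).
Otherwise $B=L$ is not a seed. Then $S=A$, and $S\df L'$ is $\neg t$, which is
impossible.

(iii) \emph{$A$ and $L$ are true in $w_t$.} Only the case $L=\neg B$ needs proof.
Then $A$ is the only seed, and $B\in w_t$ would put $\neg t=(A\df B)$ in $\K^*$.

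(iv) \emph{If $B\in w_t$, $[B]=[A]$, and $B\df L'$ is in $\K^*$, then $L'$ is
true in $w_t$.} Indeed, $S\df B$ and $S\succeq B$ are in $\K^*$ for some seed
$S$. Apply (R6) and then (ii).

Enumerate the sentences $t_k=(A_k\ndf\neg L_k)$ of $\K^*$. Let $m_c$ be the sum
of the point masses $2^{-k}$ at $w_{t_k}$, over all $k$ with $[A_k]=c$. Since
$A\ndf\neg A$ is in $\K^*$, each term $A$ has level $[A]$, and $A\vee B$ has level
$\max\{[A],[B]\}$. Take $p$ from Lemma~\ref{LEM:LAYER}. It satisfies the
categorical defaults of $\K^*$ by (iv), and the negated ones by (iii). Moreover,
$p(A|A\vee B)>0$ iff $[A]\geq[B]$, so the import assumptions hold. If
$\neg(A\succeq B)$ is in $\K^*$, then $B\succeq A$ is in $\K^*$ and $A\succeq B$
is not. Hence $[B]>[A]$, and this sentence holds too. Thus $p$ is a model of $\K$.

The last assertion follows because derivations are finite.\qed
\end{proof}

\begin{example}\label{EX:CCC}
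Theorem~\ref{THM:COUNT} already fails for bases of size $\aleph_1$. Take
$U\succeq A_\alpha$, $U\ndf\neg A_\alpha$, and $A_\alpha\df\neg A_\beta$, for
distinct $\alpha,\beta<\omega_1$. Each countable part has a model, given by
summable positive weights on the relevant worlds $\{U,A_\alpha\}$. In a model of
the whole base, Lemma~\ref{LEM:RATIO} would give uncountably many events
$UA_\alpha$ of positive measure with pairwise null intersections. This
contradicts $m(U)<\infty$.
\end{example}
This familiar obstruction is removed by one more rule, with $\aleph_1$ premises.
The next section shows that there are obstructions of far greater size.

\section{Weak Transitivity: Lower bound on the number of premises}\label{SEC:LOW}
In this section we associate a syllogistic base $\K_\F$ with any filter $\F$, and
we compute its set of coherent extensions to one conditional event. We need a
finite inequality. A \emph{line in direction $j$} of a product
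$Q_1\times\cdots\times Q_r$ is obtained by fixing all coordinates except the
$j$-th.

\begin{lemma}\label{LEM:LINES}
Let $Q=Q_1\times\cdots\times Q_r$, with $2\leq|Q_j|<\infty$. Let $G_a$, $a\in Q$,
be events of finite measure such that $m(G_aG_b)=0$ whenever $a$ and $b$ differ in
every coordinate. Then
\[
\sum_{a\in Q}m(G_a)\ \leq\ \sum_{\ell\text{ a line of }Q}
m\Big(\bigvee_{a\in\ell}G_a\Big).
\]
\end{lemma}
\begin{proof}
Fix a constituent of the $G_a$ which is contained in $\bigvee_aG_a$ and has
positive measure. Let $Z$ be the set of those $a$ for which $G_a$ is true on it.
No two points of $Z$ differ in every coordinate. It suffices to show that at
least $|Z|$ lines meet $Z$.

Every non-empty $Z'\subseteq Z$ meets some line in exactly one point. Otherwise,
starting anywhere in $Z'$, we could change the coordinates $1,\ldots,r$ in turn
without leaving $Z'$, and the first and last points would differ in every
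coordinate. Now delete the points of $Z$ one at a time, always choosing a point
that is the only remaining one on some line. The $|Z|$ lines used are
distinct.\qed
\end{proof}

We also use the Erd\H{o}s--Rado theorem \cite{er56}. For an infinite cardinal
$\mu$, let $\mu_0=\mu$ and $\mu_{k+1}=2^{\mu_k}$. The theorem says that every
colouring of the $r$-element subsets of $\mu_{r-1}^+$ with $\mu$ colours has a
homogeneous set of size $\mu^+$. Put $\theta=\sup_k\mu_k$. By colouring increasing
tuples, and taking $r$ consecutive infinite blocks of a homogeneous set, we
obtain:
\begin{equation}\label{EQ:BOX}
\begin{array}{l}
\text{for every $r\geq1$, every colouring of $\theta^r$ with at most $\mu$ colours}\\
\text{is constant on a product of $r$ infinite sets.}
\end{array}
\end{equation}

\paragraph{Construction of the knowledge base $\K_\F$.}~\\
Let $\F$ be a filter on a set $I$, and let $\theta$ be as above for
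$\mu=\max\{\aleph_0,2^{|I|}\}$. Put $M=\{1,2,\ldots\}\times\theta$ and give the
point $(r,\alpha)$ the weight $\nu(r,\alpha)=2^{-r}$. Let $\mathcal D$ be the
family of non-empty subsets of $M$ of finite total weight. We take logically
independent terms
\[
U,\qquad V,\qquad G_f\ \ (f:I\to M),\qquad F_\varphi\ \ (\varphi:I\to\mathcal D).
\]
The base $\K_\F$ consists of the following sentences:
\[
\begin{array}{lll}
\text{(K1)}\quad & G_f\df F_\varphi, & \text{if }\{i:f(i)\in\varphi(i)\}\in\F;\\
\text{(K2)} & G_f\df\neg G_g, & \text{if }\{i:f(i)\neq g(i)\}\in\F;\\
\text{(K3)} & U\succeq T\text{ and }T\succeq V,\quad &
\text{for every term $T$ other than $U,V$.}
\end{array}
\]
The relation in (K2) is borrowed from the graphs of eventually different
functions of Erd\H{o}s and Hajnal \cite{eh68}.

\paragraph{Models of $\K_\F$ and of its parts.}~\\
\emph{Step 1.} Order the terms linearly, with $U$ above all $F_\varphi$, these
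above all $G_f$, and $V$ at the bottom. Let $w_{G_f}$ consist of $G_f$ and all
$F_\varphi$ such that $G_f\df F_\varphi$ is in (K1). For every other term $T$, let
$w_T=\{T\}$. Let $m_T$ be the unit mass at $w_T$. Each term $T$ then has level
$T$, and the conditional probability of Lemma~\ref{LEM:LAYER} satisfies
(K1)--(K3) and $p(V|U)=0$. Thus $\K_\F$ is p-consistent and
$0\in\Sigma(\K_\F;V|U)$.

\smallskip\noindent
\emph{Step 2.} Fix $i\in I$ and $z\in[0,1]$. For each $x\in M$, give the weight
$\nu(x)$ to the world
\[
\{G_f:f(i)=x\}\cup\{F_\varphi:x\in\varphi(i)\}.
\]
Give the weights $z$, $1-z$, and $1$ to the worlds $\{U,V\}$, $\{U\}$, and
$\{V\}$. The terms $G_f,F_\varphi,U,V$ have the positive finite measures
$\nu(f(i))$, $\nu(\varphi(i))$, $1$, and $1+z$. Lemma~\ref{LEM:LAYER}, with this
single measure, yields a full conditional probability $p_{i,z}$ which satisfies
(K3) and $p_{i,z}(V|U)=z$. It satisfies a sentence of (K1) if
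$f(i)\in\varphi(i)$, and a sentence of (K2) if $f(i)\neq g(i)$. Hence
\begin{equation}\label{EQ:AE}
\text{each sentence of $\K_\F$ holds in $p_{i,z}$ for $\F$-almost all $i$.}
\end{equation}
If $\F$ is $\kappa$-complete, any set of fewer than $\kappa$ sentences of $\K_\F$
therefore holds in some $p_{i,z}$. If $\F$ extends to a countably complete
ultrafilter $\U$, then $\lim_\U p_{i,z}$ is a model of all of $\K_\F$, by
Lemma~\ref{LEM:LIM}. In both cases $V|U$ has probability $z$.

\paragraph{Extraction of an ultrafilter from a model with $p(V|U)>0$.}~\\
\emph{Step 3.} Let $p$ be a model of $\K_\F$ with $p(V|U)>0$. Then $V\succeq U$ by
(R3). By (K3) and (R5), each $T=G_f$ or $T=F_\varphi$ satisfies both
$U\succeq T$ and $T\succeq U$. Lemma~\ref{LEM:RATIO} gives a measure $m$ such that
$0<m(T)<\infty$ for all these terms, and
\begin{equation}\label{EQ:NULL}
m(G_f\wedge\neg F_\varphi)=0\ \text{ in case (K1)},\qquad
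m(G_fG_g)=0\ \text{ in case (K2)}.
\end{equation}
For a set $\Phi$ of functions from $I$ to $M$, define
\[
\|\Phi\|=\sup\Big\{m\Big(\bigvee_{f\in\Phi'}G_f\Big):
\Phi'\subseteq\Phi\text{ finite}\Big\}\in[0,\infty].
\]
By (\ref{EQ:NULL}), for every $\varphi:I\to\mathcal D$,
\begin{equation}\label{EQ:FIN}
\big\|\{f: f(i)\in\varphi(i)\text{ for $\F$-almost all }i\}\big\|
\leq m(F_\varphi)<\infty.
\end{equation}

\smallskip\noindent
\emph{Step 4.} Fix $r\geq1$. For $\pi:I\to\{1,\ldots,r\}$ and $a\in\theta^r$, put
$f_{\pi,a}(i)=(r,a_{\pi(i)})$. Let $\ell_j(a)$ be the line of $\theta^r$ through
$a$ in direction $j$, and put
\[
N_j(\pi,a)=\|\{f_{\pi,b}:b\in\ell_j(a)\}\|.
\]
We claim that there is a point $a^r\in\theta^r$ such that
\begin{equation}\label{EQ:GEN}
\text{for every $\pi:I\to\{1,\ldots,r\}$ there is a $j$ with }N_j(\pi,a^r)=\infty.
\end{equation}
(The claim is in the spirit of Kuratowski's theorem on covering a product by sets
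that are small on lines \cite{kur51}.)

Suppose not. For each $a\in\theta^r$ we can then choose a map $\pi$ and an
integer $n\geq1$ such that $N_j(\pi,a)\leq n$ for all $j$, and
$m(G_{f_{\pi,a}})\geq1/n$. There are at most $\mu$ pairs $(\pi,n)$. By
(\ref{EQ:BOX}), the same pair is chosen throughout a product of $r$ infinite sets.
Inside this product take $Q=Q_1\times\cdots\times Q_r$ with $|Q_j|=q>rn^2$ for all
$j$.

If $a,b\in Q$ differ in every coordinate, then $f_{\pi,a}(i)\neq f_{\pi,b}(i)$ for
every $i$. By (\ref{EQ:NULL}), Lemma~\ref{LEM:LINES} applies to the events
$G_{f_{\pi,a}}$. Since $Q$ has $q^r$ points and $rq^{r-1}$ lines, it gives
$q^r/n\leq rq^{r-1}n$. This contradicts $q>rn^2$ and proves the claim.

\smallskip\noindent
\emph{Step 5.} We collect the coordinates of all the points $a^r$ in one set,
\[
D=\{(r,a^r_j):r\geq1,\ 1\leq j\leq r\}.
\]
Its weight is at most $\sum_r r2^{-r}=2$, so $D\in\mathcal D$. Call $X\subseteq I$
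\emph{heavy} if $\|\Phi_X\|=\infty$, where
\[
\Phi_X=\{f: f(i)\in D\text{ for all }i\notin X\}.
\]
Whenever $I=X_1\cup\cdots\cup X_r$, some $X_j$ is heavy. To see this, choose $\pi$
with $i\in X_{\pi(i)}$ for all $i$, and take $j$ from (\ref{EQ:GEN}). If
$b\in\ell_j(a^r)$ and $i\notin X_j$, then $\pi(i)\neq j$, so
$f_{\pi,b}(i)=(r,a^r_{\pi(i)})\in D$. Hence
$\|\Phi_{X_j}\|\geq N_j(\pi,a^r)=\infty$.

The complements of the non-heavy sets thus have the finite intersection property.
Extend them to an ultrafilter $\U$; every member of $\U$ is then heavy. If
$Y\in\F$, then (\ref{EQ:FIN}), with $\varphi$ constantly equal to $D$, shows that
$I\setminus Y$ is not heavy. Therefore $\F\subseteq\U$.

\smallskip\noindent
\emph{Step 6.} Suppose that $\U$ is not countably complete. Then it contains sets
$X_1\supseteq X_2\supseteq\cdots$ with empty intersection. Each $X_n$ is heavy, so
there is a finite $\Psi_n\subseteq\Phi_{X_n}$ with $\|\Psi_n\|>n$. Put
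\[
\varphi(i)=D\cup\{f(i):f\in\Psi_n\text{ for some }n\}.
\]
Each $i$ lies in only finitely many $X_n$. Hence $\varphi(i)\setminus D$ is finite
and $\varphi(i)\in\mathcal D$. Now (\ref{EQ:FIN}) gives
$n<\|\Psi_n\|\leq m(F_\varphi)<\infty$ for every $n$, which is impossible. So $\U$
is countably complete.

\smallskip
Steps 1--6 together establish our main result.

\begin{theorem}\label{THM:MAIN}
Let $\kappa$ be an infinite cardinal and let $\F$ be a $\kappa$-complete filter.
The syllogistic base $\K_\F$ is p-consistent, and $\Sigma(\Sb;V|U)=[0,1]$ for
every $\Sb\subseteq\K_\F$ with $|\Sb|<\kappa$. For the whole base,
\[
\Sigma(\K_\F;V|U)=
\begin{cases}
[0,1], & \text{if $\F$ extends to a countably complete ultrafilter;}\\
\{0\}, & \text{otherwise.}
\end{cases}
\]
\end{theorem}

Recall that a set $I$ carries a non-principal countably complete ultrafilter only
if there is a measurable cardinal $\leq|I|$, and that measurable cardinals are
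strongly inaccessible \cite[Chapter~10]{jech}. The next result therefore applies
to $\aleph_1$, $\mathfrak c$, $2^{\mathfrak c}$, and so on. If there are no
measurable cardinals, it applies to every infinite cardinal.

\begin{corollary}\label{COR:LOW}
Let $\lambda$ be an infinite cardinal such that there is no measurable cardinal
$\leq\lambda$.

\noindent (a) Some p-consistent syllogistic base p-entails a default $U\df\neg V$
which no part of size at most $\lambda$ p-entails.

\noindent (b) There is a set $\mathcal N$ of sentences, all but one syllogistic
and none mentioning the term $C$, such that
$\K=\{B\df C,\ A\df B\}\cup\mathcal N$ is p-consistent and
$\K\models_p A\df C$, whereas $\Sigma(\Sb;C|A)=[0,1]$ for every $\Sb\subseteq\K$
with $|\Sb|\leq\lambda$.
\end{corollary}
\begin{proof}
(a) Let $\F$ consist of the subsets of $I=\lambda^+$ whose complement has size at
most $\lambda$. This filter is $\lambda^+$-complete, and every ultrafilter
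extending it is non-principal. The successor cardinal $\lambda^+$ is not
measurable, so no such ultrafilter is countably complete. Apply
Theorem~\ref{THM:MAIN}.

(b) In this $\K_\F$ write $B$ for $U$, take new terms $A,C$, and put
\[
\mathcal N=\K_\F\cup\{B\ndf\neg(A\vee V)\}.
\]
Step~1, with the top world $\{B\}$ replaced by $\{A,B,C\}$, gives a model of $\K$.
In every model $p(V|B)=0$, and therefore $p(A|B)>0$. Rules (R3) and (R6) then
yield $A\df C$.

Now let $|\Sb|\leq\lambda$ and $y\in[0,1]$. Take the measure of Step~2 with $z=1$,
for an index $i$ lying in all the sets of $\F$ that define the sentences of $\Sb$
of types (K1) and (K2). Replace its world $\{B,V\}$ by $\{B,V,C\}$; the term $A$
has measure zero. Below this measure put a second one, with weights $y$ on
$\{A,B,C\}$ and $1-y$ on $\{A,B\}$. Lemma~\ref{LEM:LAYER} gives a model of
$\Sb\cap\K_\F$ with $p(C|B)=p(V|B)=p(B|A)=1$ and $p(C|A)=y$. This is a model of
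$\Sb$.\qed
\end{proof}

\section{The exact bound and the role of existential import}\label{SEC:SHARP}
An uncountable cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if every
$\kappa$-complete filter, on any set, extends to a countably complete ultrafilter
\cite{bm14}. The property passes to all larger cardinals.

\begin{theorem}\label{THM:EQ}
For a regular uncountable cardinal $\kappa$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa$ is $\omega_1$-strongly compact.
\item[(ii)] Every knowledge base whose parts of size less than $\kappa$ are all
p-consistent is p-consistent.
\item[(iii)] Whenever $\K\models_p s$, there is an $\Sb\subseteq\K$ with
$|\Sb|<\kappa$ and $\Sb\models_p s$.
\item[(iv)] Statement (iii) holds for syllogistic $\K$ and $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is the usual ultrafilter argument. Let $I$ be the set of
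parts of $\K$ of size less than $\kappa$, and choose a model $p_\Sb$ of each
$\Sb\in I$. By regularity, the sets $\{\Sb\in I:\Sb\supseteq\Sb_0\}$, for
$\Sb_0\in I$, generate a $\kappa$-complete filter. Extend it to a countably
complete ultrafilter and apply Lemma~\ref{LEM:LIM}.

For (ii)$\Rightarrow$(iii), apply (ii) to the p-inconsistent base
$\K\cup\{\neg s\}$. The implication (iii)$\Rightarrow$(iv) is immediate.

For (iv)$\Rightarrow$(i), suppose that a $\kappa$-complete filter $\F$ does not
extend to a countably complete ultrafilter. By Theorem~\ref{THM:MAIN}, $\K_\F$
p-entails $U\df\neg V$, but no part of size less than $\kappa$ does.\qed
\end{proof}

We can now answer the question about lists of patterns. An inference from a set
$\Gamma$ of sentences to $s$ is \emph{sound} if every model of $\Gamma$ satisfies
$s$. A \emph{bounded calculus} is a class of sound inferences whose premise sets
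are bounded in size by one cardinal. The instances of any set of sound patterns,
finitary or not, form such a calculus. We call it \emph{refutation complete} if
the closure of every p-inconsistent syllogistic base contains a sentence and its
negation.

\begin{corollary}\label{COR:CALC}
A refutation complete bounded calculus exists if and only if there is an
$\omega_1$-strongly compact cardinal.
\end{corollary}
\begin{proof}
($\Leftarrow$) Take a regular $\omega_1$-strongly compact $\kappa$ and all sound
inferences with fewer than $\kappa$ premises. Then use Theorem~\ref{THM:EQ}(ii).

($\Rightarrow$) Take a regular uncountable $\kappa$ above the bound. By
regularity, each sentence in the closure of a base lies in the closure of a part
of size less than $\kappa$. Let $\F$ be any $\kappa$-complete filter. By
Theorem~\ref{THM:MAIN}, all such parts of $\K_\F\cup\{U\ndf\neg V\}$ have models,
so the calculus does not refute this base. The base is therefore p-consistent. By
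Theorem~\ref{THM:MAIN} again, $\F$ extends to a countably complete
ultrafilter.\qed
\end{proof}

Finally, we consider unconditional import assumptions $p(H)>0$, as in
\cite{ps24}. Call $\K$ \emph{positive} if it contains $\top\ndf\neg H$ for every
antecedent $H\neq\top$ occurring in it. We use the following statement.
\begin{quote}
(M) For every set $X$ there is a countably additive probability $\rho$, defined on
all subsets of $\{S\subseteq X:|S|<\mathfrak c\}$, such that
$\rho\{S:x\in S\}=1$ for every $x\in X$.
\end{quote}
It follows from the normal measure axiom, which is consistent with ZFC if the
existence of a supercompact cardinal is \cite[Sects.~545 and~555]{fremlin}. The
next proof is a standard averaging argument; compare \cite{mp18} for strictly
positive measures.

\begin{theorem}\label{THM:POS}
Assume (M). A positive knowledge base is p-consistent if all its parts of size
less than $\mathfrak c$ are.
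\end{theorem}
\begin{proof}
Take $\rho$ for $X=\K$, choose a model $p_\Sb$ of each part $\Sb$ of size less
than $\mathfrak c$, and put $P(E)=\int p_\Sb(E|\top)\,d\rho$. By countable
additivity, a function that is positive almost everywhere has a positive
integral. Hence $P(H)>0$ for every antecedent $H$. By (\ref{EQ:PROD}),
$p_\Sb(H\wedge\neg E|\top)$ is almost everywhere zero if $H\df E$ is in $\K$, and
almost everywhere positive if $H\ndf E$ is in $\K$. So Lemma~\ref{LEM:LAYER},
applied to $P$, gives a model of $\K$.\qed
\end{proof}
For syllogistic bases the corresponding assertion is false in ZFC: add
$U\ndf\neg V$ to the base of Corollary~\ref{COR:LOW}(a) with
$\lambda=\mathfrak c$. Thus, under (M), unconditional import admits the bound
$\mathfrak c$ for p-consistency, while the import $p(A|A\vee B)>0$ admits no bound
below a measurable cardinal.

\section{Concluding remarks}
For syllogistic sentences, the patterns of \cite{gps15} can be completed by
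finitely many three-term rules, provided that the knowledge base is countable
(Theorem~\ref{THM:COUNT}). Without this proviso ZFC, if consistent, does not prove
that any set of patterns is refutation complete (Corollary~\ref{COR:CALC}). The
reason is visible in Step~6. The assumption $U\succeq F_\varphi$ says that
$F_\varphi$ has finite measure relative to $U$, without saying how large that
measure is. Enough assumptions of this kind force countable completeness, although
coherence asks only for finite additivity.

The bases of Corollary~\ref{COR:LOW} are much larger than $\lambda$, and we have
not determined their least possible size. Moreover, they require positive measure
only for designated events. Our results therefore do not settle the reflection
problems of \cite{mp18}, where every non-zero element of an algebra must have
positive measure.

\end{document}
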